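# A short proof of the complexity bound for Nesterov's bi-level second-order method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov proved that a convex function with bounded second and fourth derivatives and a bounded initial level set can be minimized at the rate $O(k^{-4})$ by a second-order method. Until it meets an $\epsilon$-solution, this method computes one Hessian and $O(\ln\frac1\epsilon)$ gradients per iteration. We give a short self-contained proof of this theorem, for the same method and with the same constant in the number of iterations. The proof rests on two algebraic identities and one inequality between Hessians. It gives an explicit bound for the inner loop. A supplementary argument removes the assumptions on the second derivative and the level set, provided that a minimizer exists.

## 1 Introduction

**Motivation.** On convex functions with Lipschitz continuous Hessian, second-order methods cannot have a dimension-free rate better than $O(k^{-7/2})$ [2]. Nesterov discovered that they can be faster when the third derivative is Lipschitz continuous [11]. In [13], he explained this effect by a construction with two levels. The upper level is an accelerated proximal-point method with a quartic regularizer. The lower level approximates each proximal point by a Bregman gradient method, which needs only one Hessian. The main result, Theorem 4 in [13], states that this combination finds an $\epsilon$-solution in $4(9M/\epsilon)^{1/4}R_0$ iterations, each with $O(\ln\frac1\epsilon)$ gradients. Here $M$ bounds the fourth derivative and $R_0$ is the initial distance to a minimizer.

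The proof in [13] has many components. The upper level is treated by estimating functions, after a one-dimensional minimization which measures the progress of an inexact step. For the lower level, two separate Hessian estimates are derived from a bound on the third derivative in [10], and linear convergence is imported from [12]. The stopping test then requires a passage from function values to gradients. This uses a quartic majorant of the Bregman distance, its conjugate, and three lemmas from [11].

Ahookhosh and Nesterov [1] extend the same plan to composite problems. Chen et al. [4] use a ball-constrained version of the lower level, with inexact Hessians, inside a faster outer scheme. Dorn [7] obtains the optimal total number of second-order queries by a different method. It evaluates Hessians inside its inner loops, and their cost is amortized by extrapolation. The goal of these papers is greater generality or a better rate. Our goal is a simpler proof for the original method.

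**Contents.** The simplification comes from three observations.

In Section 2, we compare the step of the auxiliary sequence directly with the proximal step. After scaling, the first is at most $\frac45$ of the second, while the stopping test gives a cosine of at least $\frac45$. Together with convexity, this is the whole analysis of the upper level.

In Section 3, we note that the two Hessian estimates are one inequality, read with its two points interchanged. The third and main observation is in the same section. If the exact proximal step has length $r$, then the auxiliary objective grows *quadratically* around its minimizer, with modulus of order $Mr^2$. The initial Bregman distance contains the same factor $Mr^2$. The factors cancel, and the inner points converge linearly in the Euclidean norm, however small $r$ is. An ordinary Lipschitz bound then handles the stopping test, so the majorant and its conjugate are not needed.

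In Section 4, we deduce the main theorem. Sections 2–4 use no external results beyond calculus. Section 5 contains extensions which are not needed for that theorem. We do not consider the line-search methods of [13].

The method and the main theorem are Nesterov's, and several of our tools are standard. Identity (4) below is the three-point identity of Chen and Teboulle [5]. Its use for relatively smooth functions comes from [3, 8], and the contraction of Bregman distances in Theorem 2 follows [8]. Potentials of the form (10) are known from [14, 15]; see also [6] for a Lyapunov analysis of inexact high-order proximal steps. The use of convexity at a reflected point in Lemma 1 goes back to Lemma 3 in [10]. A similar addition of two Taylor bounds appears in Section 4.3 of [7].

**Notation and generalities.** Let $\mathbb E$ be a finite-dimensional Euclidean space, identified with its dual. This covers the norms $\langle Bx,x\rangle^{1/2}$ of [13], since we can take $\langle Bx,y\rangle$ as the inner product. We study the problem

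$$\min_{x\in\mathbb E}f(x).\tag{1}$$

Throughout, $f$ is convex, has a minimizer $x^*$, and has a third derivative which is Lipschitz continuous with constant $M>0$. In [13], $M=\sup_x\|D^4f(x)\|$. We put $f^*=f(x^*)$ and call $x$ an *$\epsilon$-solution* if $f(x)-f^*\le\epsilon$. By Taylor's formula,

$$\nabla^2f(y+h)\preceq\nabla^2f(y)+D^3f(y)[h]+\tfrac M2\|h\|^2I.\tag{2}$$

The function $d(x)=\frac14\|x\|^4$ satisfies

$$\nabla d(x)=\|x\|^2x,\qquad \|x\|^2I\preceq\nabla^2d(x)=\|x\|^2I+2xx^T\preceq3\|x\|^2I.\tag{3}$$

For a differentiable function $F$, let $\beta_F(x,z)=F(z)-F(x)-\langle\nabla F(x),z-x\rangle$. This Bregman distance is linear in $F$, and it is nonnegative when $F$ is convex. We need two identities:

$$\langle\nabla F(x)-\nabla F(x_+),\,x_+-z\rangle=\beta_F(x,z)-\beta_F(x_+,z)-\beta_F(x,x_+),\tag{4}$$

$$\beta_d(u,w)=\tfrac12\|u\|^2\|w-u\|^2+\tfrac14\left(\|w\|^2-\|u\|^2\right)^2.\tag{5}$$

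The first follows from the definition. In the second, both sides equal $\frac14\|w\|^4+\frac34\|u\|^4-\|u\|^2\langle u,w\rangle$. Adding (5) to its copy with $u$ and $w$ interchanged, we get

$$\langle\nabla d(u)-\nabla d(w),u-w\rangle\ge\tfrac12(\|u\|^2+\|w\|^2)\|u-w\|^2\ge\tfrac14\|u-w\|^4.$$

Hence

$$\|u-w\|^3\le4\|\nabla d(u)-\nabla d(w)\|.\tag{6}$$

## 2 Accelerated proximal-point steps

For a center $y\in\mathbb E$, define $\varphi_y(x)=f(x)+3Md(x-y)$. We call a point $T$ *acceptable for $y$* if

$$\|\nabla\varphi_y(T)\|\le\tfrac13\|\nabla f(T)\|.\tag{7}$$

The weights of the method are $A_k=\alpha k^4$ and $a_{k+1}=A_{k+1}-A_k$, where $\alpha=\frac{4}{9M\cdot8^4}=\frac1{9216M}$. Since $a_{k+1}\le4\alpha(k+1)^3$, we have

$$a_{k+1}^4\le256\,\alpha A_{k+1}^3=\frac{A_{k+1}^3}{36M}.\tag{8}$$

> **Upper-Level Method** (9)
>
> **Initialization.** Take $x_0\in\mathbb E$ and $v_0=x_0$.
>
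> **Iteration $k\ge0$.**
>
> 1. Set $y_k=(A_kx_k+a_{k+1}v_k)/A_{k+1}$.
> 2. Find a point $T_k$ acceptable for $y_k$.
> 3. Define $v_{k+1}$ by $\nabla d(v_{k+1}-x_0)=\nabla d(v_k-x_0)-a_{k+1}\nabla f(T_k)$.
> 4. Let $x_{k+1}$ be a minimizer of $f$ on $\{x_k,T_k\}$.

Step 3 says that $v_k$ minimizes $d(x-x_0)+\sum_{j<k}a_{j+1}\langle\nabla f(T_j),x\rangle$, which is its definition in [13]. Put $R_0=\|x_0-x^*\|$.

**Theorem 1.** *For all $k\ge1$, method (9) satisfies*

$$f(x_k)-f^*\le9M\left(\frac4k\right)^4R_0^4,\qquad\|v_k-x_0\|\le\sqrt2R_0.$$

*Proof.* Assume that $x_0=0$. Fix $k\ge0$ and write $a=a_{k+1}$, $A=A_{k+1}$, $g=\nabla f(T_k)$, $h=y_k-T_k$, and $w=3M\|h\|^2h$.

Condition (7) reads $\|g-w\|\le\frac13\|g\|$. Therefore $\|g\|\le\frac32\|w\|=\frac92M\|h\|^3$, and

$$a^3\|v_k-v_{k+1}\|^3\overset{(6)}{\le}4a^4\|g\|\overset{(8)}{\le}\tfrac12A^3\|h\|^3\le\left(\tfrac45A\|h\|\right)^3.$$

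Squaring the same condition gives $2\langle g,w\rangle\ge\frac89\|g\|^2+\|w\|^2\ge\frac85\|g\|\|w\|$. Hence

$$A\langle g,h\rangle\ge\tfrac45A\|g\|\|h\|\ge a\langle g,v_k-v_{k+1}\rangle.$$

Using convexity of $f$, Step 1, this inequality, and Step 3, we obtain

$$\begin{aligned}
A(f(T_k)-f^*)-A_k(f(x_k)-f^*)&\le\langle g,\;A_k(T_k-x_k)+a(T_k-x^*)\rangle\\
&=a\langle g,v_k-x^*\rangle-A\langle g,h\rangle\\
&\le a\langle g,v_{k+1}-x^*\rangle\\
&\overset{(4)}{\le}\beta_d(v_k,x^*)-\beta_d(v_{k+1},x^*).
\end{aligned}$$

Since $f(x_{k+1})\le f(T_k)$, summation yields

$$A_k(f(x_k)-f^*)+\beta_d(v_k,x^*)\le\beta_d(0,x^*)=\tfrac14R_0^4.\tag{10}$$

This proves the first bound. By (5), it also gives $(\|v_k\|^2-R_0^2)^2\le R_0^4$, which proves the second. $\square$

## 3 Computing acceptable points with one Hessian

Fix a center $y$, write $\varphi=\varphi_y$, and define the scaling function

$$\rho(x)=\tfrac12\langle\nabla^2f(y)(x-y),x-y\rangle+3Md(x-y).$$

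**Lemma 1.** *Everywhere on $\mathbb E$, we have $\frac23\nabla^2\rho\preceq\nabla^2\varphi\preceq\frac32\nabla^2\rho$. Consequently, $\frac23\beta_\rho\le\beta_\varphi\le\frac32\beta_\rho$.*

*Proof.* Let $h=x-y$. By convexity and (2), in which the third derivatives cancel,

$$2\nabla^2f(x)\preceq2\nabla^2f(y+h)+\nabla^2f(y-2h)\preceq3\nabla^2f(y)+3M\|h\|^2I.\tag{11}$$

Put $W=3M\nabla^2d(h)\succeq3M\|h\|^2I$. Then

$$2\left(\nabla^2f(x)+W\right)\preceq3\left(\nabla^2f(y)+W\right).$$

This is $2\nabla^2\varphi(x)\preceq3\nabla^2\rho(x)$. The displayed inequality holds for all $x$ and $y$, and interchanging them does not change $W$. Hence also $2\nabla^2\rho(x)\preceq3\nabla^2\varphi(x)$. The last claim follows because $\frac32\rho-\varphi$ and $\varphi-\frac23\rho$ are convex. $\square$

The lower-level method of [13] starts from $z_0=y$ and takes for $z_{i+1}$ the minimizer of $\langle\nabla\varphi(z_i),x\rangle+\frac32\beta_\rho(z_i,x)$. This function of $x$ is strictly convex and coercive, so the method can be written as

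$$z_0=y,\qquad\nabla\rho(z_{i+1})=\nabla\rho(z_i)-\tfrac23\nabla\varphi(z_i),\quad i\ge0.\tag{12}$$

We show that a late point of this sequence can be rejected only if it almost solves problem (1).

**Theorem 2.** *Let $\Delta\ge0$ satisfy*

$$\Delta^2\ge\tfrac1M\|\nabla^2f(y)\|+\|y-x^*\|^2.\tag{13}$$

*Then the sequence (12) contains a point acceptable for $y$, and every $z_i$ which is not acceptable satisfies*

$$f(z_i)-f^*\le500\,M\Delta^4\left(\tfrac34\right)^i.\tag{14}$$

*Proof.* Let $z$ minimize the coercive function $\varphi$, and let $r=\|z-y\|$. If $r=0$, then all $z_i$ equal $y$ and are acceptable. So let $r>0$. From $\varphi(z)\le\varphi(x^*)$ and $f(z)\ge f^*$, we get $r\le\|y-x^*\|\le\Delta$. Put $b_i=\beta_\rho(z_i,z)$. Then

$$b_0=\rho(z)\le\tfrac12\|\nabla^2f(y)\|r^2+\tfrac34Mr^4\le Mr^2\Delta^2.$$

By (12), (4) and Lemma 1,

$$\begin{aligned}
\varphi(z_{i+1})-\varphi(z)&=\langle\nabla\varphi(z_i),z_{i+1}-z\rangle+\beta_\varphi(z_i,z_{i+1})-\beta_\varphi(z_i,z)\\
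&\le\tfrac32(b_i-b_{i+1})-\tfrac23b_i.
\end{aligned}$$

On the other hand, $\nabla\varphi(z)=0$ and $f$ is convex. Therefore

$$\varphi(z_{i+1})-\varphi(z)=\beta_\varphi(z,z_{i+1})\ge3M\beta_d(z-y,z_{i+1}-y)\overset{(5)}{\ge}\tfrac32Mr^2\|z_{i+1}-z\|^2.$$

Together, these bounds give

$$b_{i+1}+Mr^2\|z_{i+1}-z\|^2\le\tfrac59b_i.$$

Thus $Mr^2\|z_i-z\|^2\le(\frac59)^ib_0\le(\frac59)^iMr^2\Delta^2$ for $i\ge1$. We cancel $Mr^2$ and use $\frac59\le\frac9{16}$ to get

$$\|z_i-z\|\le\left(\tfrac34\right)^i\Delta.\tag{15}$$

This holds for $i=0$ as well. In particular, $\nabla\varphi(z_i)\to0$, while $\|\nabla f(z_i)\|\to\|\nabla f(z)\|=3Mr^3>0$. So some $z_i$ is acceptable.

By (15), the points $z$ and $z_i$ lie in the ball of radius $2\Delta$ around $y$, and hence $\|z_i-x^*\|\le3\Delta$. On this ball, Lemma 1 and (3) give

$$\|\nabla^2\varphi\|\le\tfrac32\left(M\Delta^2+36M\Delta^2\right)=\tfrac{111}2M\Delta^2.$$

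If $z_i$ is not acceptable, then $\|\nabla f(z_i)\|<3\|\nabla\varphi(z_i)\|$, and convexity yields

$$f(z_i)-f^*\le3\Delta\|\nabla f(z_i)\|\le9\Delta\|\nabla\varphi(z_i)-\nabla\varphi(z)\|\le500\,M\Delta^3\|z_i-z\|.$$

Now (14) follows from (15). $\square$

## 4 Complexity of the bi-level method

Let us implement Step 2 of (9) by running (12) with $y=y_k$ up to its first acceptable point. We call the result the *bi-level method*. It is exactly method (48) in [13]. The analysis in that paper assumes that

$$M_2=\sup_x\|\nabla^2f(x)\|<\infty,\qquad D_0=\sup\{\|x-x^*\|:f(x)\le f(x_0)\}<\infty.\tag{16}$$

As in [13] (see condition (50) there), oracle calls are counted until an $\epsilon$-solution appears among the generated points, including the inner ones.

**Theorem 3** (Nesterov [13, Theorem 4], with an explicit inner bound). *Assume (16), and let $\epsilon>0$. The bi-level method is well defined and generates an $\epsilon$-solution of (1) within*

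$$N=\left\lceil4\left(\frac{9M}{\epsilon}\right)^{1/4}R_0\right\rceil$$

*iterations. Up to that moment, each iteration uses one Hessian and at most $m+1$ calls of the first-order oracle, where*

$$m=\left\lceil4\ln\left(1+\frac{500M\Delta^4}{\epsilon}\right)\right\rceil,\qquad\Delta^2=\frac{M_2}{M}+9D_0^2.$$

*Proof.* By Theorem 2, every inner loop is finite. By Theorem 1, $x_N$ is an $\epsilon$-solution.

Since $f(x_k)\le f(x_0)$, we have $\|x_k-x^*\|\le D_0$. Also, $\|v_k-x^*\|\le(1+\sqrt2)R_0\le3D_0$. Hence $\|y_k-x^*\|\le3D_0$, and (13) holds at every center $y_k$.

Each inner loop needs the Hessian at $y_k$ and one first-order call at each $z_i$. Either it stops at an index $i\le m$, or $z_m$ is not acceptable. In the second case, $z_m$ is an $\epsilon$-solution by (14), since $\ln\frac43\ge\frac14$. $\square$

If an upper bound for $\Delta$ is known, the second case can be recognized during the run. We compute $m$ from this bound, and stop the whole method with output $z_m$ as soon as such a point is rejected.

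## 5 Extensions

Assumption (16) excludes even the function $f(x)=\|x\|^4$. It was used only to verify (13), and we can do without it.

**Theorem 4.** *Let $f$ be convex, have a minimizer, and have an $M$-Lipschitz third derivative. Then Theorem 3 holds without assumption (16), with*

$$\Delta^2=\frac{3}{2M}\|\nabla^2f(x_0)\|+2625R_0^2.$$

*Proof.* We keep the notation of the proof of Theorem 1, with $x_0=0$. Step 3 and Theorem 1 give $a\|g\|\le2(\sqrt2R_0)^3\le6R_0^3$. Condition (7) gives $3M\|h\|^3\le\frac43\|g\|$. Finally, $a\ge\alpha(k+1)^3$, so that $a^4\ge\alpha A^3$. Therefore

$$\left(\frac Aa\|h\|\right)^3\le\frac{A^3}{a^4}\cdot\frac{8R_0^3}{3M}\le\frac{8R_0^3}{3M\alpha}\le(30R_0)^3.$$

Thus $T_k=\frac{A_k}{A}x_k+\frac aA\left(v_k-\frac Aah\right)$ is a convex combination of $x_k$ and a point of norm at most $32R_0$. By induction, all $x_k$, and hence all $y_k$, have norm at most $32R_0$. By (11),

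$$\tfrac1M\|\nabla^2f(y_k)\|+\|y_k-x^*\|^2\le\tfrac3{2M}\|\nabla^2f(x_0)\|+\tfrac32(32R_0)^2+(33R_0)^2=\Delta^2.$$

This is (13), and the rest of the proof of Theorem 3 is unchanged. $\square$

Two intermediate results are stated in [13] for general parameters. Our arguments cover these as well.

**Remark 1** (any proximal coefficient). Replace $3M$ in $\varphi$ and $\rho$ by $H=\frac12\xi(1+\xi)M$, where $\xi>0$. In (11), use the points $y+h$ and $y-\xi h$ with weights $\xi$ and $1$. This gives $\xi\nabla^2f(x)\preceq(1+\xi)\nabla^2f(y)+H\|h\|^2I$. The proof of Lemma 1 then yields

$$\tfrac{\xi}{1+\xi}\nabla^2\rho\preceq\nabla^2\varphi\preceq\tfrac{1+\xi}{\xi}\nabla^2\rho.$$

This contains Theorem 3 in [13], where $\xi\ge1$ and the lower constant is $1-\frac1\xi$.

**Remark 2** (any order of the upper level). Let $p\ge1$ be an integer, $H>0$, $0\le\gamma\le\frac1p$, and $\gamma<1$. In Section 2, take

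$$d(x)=\tfrac1{p+1}\|x\|^{p+1},\qquad w=H\|h\|^{p-1}h,\qquad A_k=\tfrac{2(1-\gamma)}H\left(\tfrac k{2p+2}\right)^{p+1},$$

with the test $\|g-w\|\le\gamma\|g\|$. Inequality (8) becomes $a^{p+1}\le\frac{1-\gamma}{2^pH}A^p$. In place of (6), use the standard bound $\langle\nabla d(u)-\nabla d(u'),u-u'\rangle\ge2^{1-p}\|u-u'\|^{p+1}$ [9, Lemma 4.2.3]. The same computations give

$$a\|v_k-v_{k+1}\|\le2^{-1/p}A\|h\|,\qquad\langle g,h\rangle\ge\sqrt{1-\gamma^2}\,\|g\|\|h\|.$$

For $p\ge2$, we have $(1-\gamma^2)^{p/2}\ge1-\frac1p\ge\frac12$, and so $A\langle g,h\rangle\ge a\langle g,v_k-v_{k+1}\rangle$. For $p=1$, this inequality follows from $A\langle g,h\rangle\ge\frac{1-\gamma}{H}A\|g\|^2\ge a^2\|g\|^2$. The same summation now gives $f(x_k)-f^*\le\frac{R_0^{p+1}}{(p+1)A_k}$, which is the rate in Theorem 2 of [13]. No smoothness of $f$ beyond differentiability is used here.

## 6 Conclusion

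Both levels of Nesterov's method are Bregman steps for a quartic function, and identities (4) and (5) control both of them. The smoothness assumption on the third derivative enters only through the comparison (11) of two Hessians. The logarithmic cost of the lower level follows from the Euclidean estimate (15). Although the quartic regularizer is degenerate at its center, it has enough curvature at the proximal point to make this estimate uniform in the length of the step.
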